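# Instance-Optimal Regret via Certainty Equivalence, with or without Controller Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vignola, Zeilinger and Lee (2026) proved that certainty equivalence has $O(\log^2T)$ expected regret in online linear quadratic control, with a possibly singular input penalty, whenever the optimal controller is identifiable under optimal feedback. Their learner must know the horizon and a margin of identifiability, and the guarantee is lost as soon as identifiability fails. We give a certainty-equivalence algorithm that needs neither piece of information. At every system and every horizon, identifiable or not, its regret is $O(\Phi_T+\sqrt{\log T})$, where $\Phi_T$ is an explicit function of the Fisher information $\mathcal I$ and the cost curvature $\mathcal H$ of the true system. The hidden constant does not depend on the affine model class. We prove a matching lower bound for the regret averaged over any small ball of systems. Under controller identifiability, the same algorithm has regret at most $\frac12\operatorname{tr}(\mathcal H\mathcal I^\dagger)\log T+O(\log^{3/4}T)$, and no policy has a smaller leading constant on local average. When the range of the input matrix is known, $\Phi_T$ has order $\log T+\|RK_\star\|\sqrt T$, which describes the whole transition from minimum variance control to ordinary LQR.

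## 1 Introduction

A learner that regulates an unknown linear system with a fixed gain observes only the closed loop. Some model errors leave this closed loop unchanged, and the learner can detect them only by paying for exploration. In the linear–quadratic regulator (LQR), *controller identifiability* (CI) says that such errors do not affect the optimal gain. Vignola et al. (2026, Theorem 4) showed that under CI, *certainty equivalence* (CE) with a warm-up achieves $O(\log^2T)$ expected regret, even for singular input penalties.

CI is a fragile property. In minimum variance control, an arbitrarily small input penalty can destroy it, and near such a failure the known constants diverge. In this work we replace CI by a number $\Phi_T$ that is defined at every system. We show that this number governs the regret at every horizon, and that one algorithm attains it without being told whether CI holds.

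### 1.1 Related Work

**Square-root regret.** For fully unknown dynamics, regret of order $\sqrt T$ is attainable up to logarithms by optimism (Abbasi-Yadkori and Szepesvári, 2011) and by CE with input noise (Mania et al., 2019). This order is optimal (Simchowitz and Foster, 2020). For a known state matrix, Ziemann and Sandberg (2021) traced the lower bound to parameter directions that change the optimal gain but cannot be seen under it.

**Logarithmic regret under structure.** Cassel et al. (2020) obtained $O(\log^2T)$ expected regret when $B_\star$ is known, or when $A_\star$ is known and the optimal gain is nondegenerate. Jedra and Proutiere (2022) improved both to $O(\log T)$. Faradonbeh et al. (2020) and Lee et al. (2024) treated other structured classes.

Liu (2026a) introduced CI for $R\succ0$ and showed that it separates logarithmic from square-root minimax regret on shrinking balls around a *known* nominal model. Liu (2026b) determined worst-case rates on fixed compact families, allowing partial observations. The closest result to ours is that of Vignola et al. (2026), which needs no nominal model and allows $R\succeq0$. It requires the horizon, several norm bounds, and a lower bound on the smallest nonzero singular value of the map $D_\star$ defined below. Removing the horizon was left open there.

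**Sharp constants and experiment design.** Lai (1986) and Lai and Wei (1987) obtained sharp almost-sure logarithmic constants in minimum variance control by probing only when information is lacking. We borrow this idea, with a different trigger. Guo (1995) and Liu (2026c) prove almost-sure logarithm laws for least-squares self-tuning regulators.

Weighting inverse information by cost curvature is standard in experiment design (Wagenmaker et al., 2021). Objectives that add a probing cost to such terms, as $\Phi_T$ does, were studied as surrogates for regret by Colin et al. (2023). Gradina (2026) proved such an objective to be the exact Bayes regret in a scalar model without dynamics. Our contribution is to show that it describes the actual regret in LQR, uniformly over affine model classes.

### 1.2 Contributions

We keep the model of Vignola et al. (2026) and strengthen their main theorem as follows.

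- In Section 3.1, we bound the regret by $C(\Phi_T+\sqrt{\log(eT)})$ for all $T$, without assuming CI. The algorithm receives a stabilizing gain, but no horizon, norm bounds or identifiability margin.
- In the same section, we reduce the rate under CI from $\log^2T$ to $\log T$. The leading constant is $\frac12\operatorname{tr}(\mathcal H_\star\mathcal I_\star^\dagger)$, and the remainder is non-asymptotic.
- In Section 3.2, we prove lower bounds that match $\Phi_T$ and this constant on local averages.
- In Section 4, we evaluate $\Phi_T$ for every input penalty when $\operatorname{range}(B_\star)$ is known.

## 2 Problem Setting

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a positive semidefinite operator $V$, put $\|h\|_V^2=\langle h,Vh\rangle$. We write $\dagger$ for the pseudoinverse and set $\ell(t)=\sqrt{\log(et)}$.

### 2.1 Degenerate LQR

**Dynamics and model class.** The system is

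$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_1=0,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent $w_t\sim\mathcal N(0,I)$. A known noise level $\sigma$ reduces to this case on dividing states and inputs by $\sigma$. Put $z_t=(x_t^\top,u_t^\top)^\top$.

The unknown matrix $\theta_\star=[A_\star\ B_\star]$ lies in a known affine space $\mathcal C$ of dimension $p\ge1$. We denote its direction space by $\mathcal V$ and write $h=[h_A\ h_B]$ for $h\in\mathcal V$.

**Cost and optimal controller.** The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known weights.

**Assumption 1.** *$Q\succ0$, $R\succeq0$ and $\ker R\cap\ker B_\star=\{0\}$. The learner has a gain $K_0$ such that $A_\star+B_\star K_0$ is Schur stable.*

Call $\theta=[A\ B]$ *admissible* if $(A,B)$ is stabilizable and $\ker R\cap\ker B=\{0\}$. Such a model has a unique Riccati solution $P\succ0$ and a unique optimal gain $K$ (Vignola et al., 2026, Proposition 7). The closed loop $L=A+BK$ is stable, $S=R+B^\top PB\succ0$, and

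$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{2}$$

Let $\Sigma=\sum_{j\ge0}L^j(L^j)^\top$. A subscript $\theta$ or $\star$ specifies the model.

**Regret and constants.** Policies are causal and may be randomized. The regret is $R_T=\sum_{t\le T}(c_t-\operatorname{tr}P_\star)$.

Let $b$ bound $\|Q\|$, $\|Q^{-1}\|$, $\|R\|$, $\|K_0\|$, $\|\theta_\star\|$, $\|S_\star^{-1}\|$ and the average cost of $K_0$. The learner does not know $b$. The positive constants $c,C,\rho$, and those implicit in $\asymp$, depend only on $(n,m,b)$. In particular, **they do not depend on $\mathcal C$ or on how close CI is to failing.**

### 2.2 Quantifying Controller Identifiability

For admissible $\theta$ and $h\in\mathcal V$, define

$$D_\theta h=h_A+h_BK_\theta,\qquad M_\theta h=h_B^\top P_\theta L_\theta .$$

Let $\mathrm dK_\theta$ be the differential of the optimal gain. We use three operators on $\mathcal V$:

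$$\|h\|_{\mathcal I_\theta}^2=\|D_\theta h\,\Sigma_\theta^{1/2}\|^2,\qquad
\|h\|_{\mathcal H_\theta}^2=2\|S_\theta^{1/2}\mathrm dK_\theta[h]\,\Sigma_\theta^{1/2}\|^2,\qquad
\|h\|_{\mathcal G_\theta}^2=\|D_\theta h\|^2+\|M_\theta h\|^2 .$$

Here $\mathcal I_\theta$ is the per-step Fisher information under optimal feedback, and $\mathcal H_\theta$ is the Hessian of the CE cost in the model error (Vignola et al., 2026, proof of Lemma 12).

**Definition 1** (Liu, 2026a; Vignola et al., 2026). *CI holds at $\theta$ if $\ker\mathcal I_\theta\subseteq\ker\mathcal H_\theta$.*

In that case we write $\kappa_\theta=\operatorname{tr}(\mathcal H_\theta\mathcal I_\theta^\dagger)$.

**Definition 2.** *The learning cost of an admissible $\theta$ at horizon $T$ is*

$$\Phi_T(\theta)=\inf_{N>0}\Big\{N+\frac12\sum_{t=1}^T\operatorname{tr}\big[\mathcal H_\theta(t\mathcal I_\theta+NI)^{-1}\big]\Big\}.$$

The first term is the price of $N$ exploratory rounds. The sum is the CE loss predicted from these rounds together with the information that optimal feedback supplies for free. Dropping $\mathcal I_\theta$, or letting $N\to0$, gives

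$$\Phi_T\le\sqrt{2T\operatorname{tr}\mathcal H_\theta}\quad\text{always},\qquad
\Phi_T\le\tfrac12\kappa_\theta\log(eT)\quad\text{under CI}.\tag{3}$$

**Example.** The lower-bound family of Vignola et al. (2026, Section 3.2) has known $A$ and $B=(s,1)^\top$. Their calculations give $\mathcal H\asymp1$ and $\mathcal I\asymp s^2$ near $s=0$, where CI fails. For such $s$, Appendix B shows that

$$\Phi_T\asymp s^{-2}\log\big(1+s^2\sqrt T\big).$$

This has order $\sqrt T$ until $T\approx s^{-4}$ and grows logarithmically afterwards.

## 3 Main Results

We first present the algorithm and its guarantee, and then show in what sense the guarantee is optimal.

### 3.1 Regret Upper Bound

#### 3.1.1 Algorithm

The learner plays CE gains and occasionally interrupts them with one of two routines.

- A **reset** applies $u=K_0x$ until $\|x\|\le1$.
- A **probe of level $N$**, where $N$ is a power of two, performs a reset, applies $u=K_0x+\eta$ for $N$ rounds with independent $\eta\sim\mathcal N(0,I)$, and resets again. From the $N$ transitions $(z,x^+)$ it stores $\tilde\theta_N=(\sum x^+z^\top)(I+\sum zz^\top)^{-1}$. Each level is probed at most once.

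All other rounds are *control rounds*. In the algorithm and in Appendix C, the index $t$ counts control rounds only. Round $t$ has state $x_t$, input $u_t$ and successor $y_t=\theta_\star z_t+w_t$. Either $x_{t+1}=y_t$, or an interruption has occurred and $\|x_{t+1}\|\le1$.

We summarize the control rounds with the state as an instrumental variable:

$$X_t=I+\sum_{s\le t}x_sx_s^\top,\qquad
W_t=\sum_{s\le t}z_sx_s^\top X_t^{-1/2},\qquad
Y_t=\sum_{s\le t}y_sx_s^\top X_t^{-1/2}.$$

The estimate at level $N$ and its precision operator $V_{t,N}$ on $\mathcal V$ are given by

$$\hat\theta_{t,N}=\arg\min_{\theta\in\mathcal C}\big\{\|Y_t-\theta W_t\|^2+N\|\theta-\tilde\theta_N\|^2\big\},\qquad
\|h\|_{V_{t,N}}^2=\|hW_t\|^2+N\|h\|^2.\tag{4}$$

Level $N$ *passes* at time $t$ if $\hat\theta=\hat\theta_{t,N}$ is admissible and

$$\|P_{\hat\theta}\|+\|K_{\hat\theta}\|\le N,\qquad t\,\mathcal G_{\hat\theta}\preceq N\,V_{t,N}.\tag{5}$$

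The second condition asks that the loss predicted for $t$ further rounds be at most of the order of the probing cost.

The first update time is $1$, and the update time after $t$ is $t^+=t+\lceil t/\ell(t)\rceil\le2t$. Let $N_t^0$ be the smallest power of two that is at least $\ell(t)$.

> **Algorithm 1: Certainty equivalence with probing on demand**
>
> **Input:** $\mathcal C,Q,R,K_0$. Set $K\leftarrow K_0$. For control rounds $t=1,2,\dots$:
>
> 1. If the current state has norm greater than $t$, reset.
> 2. Play $u_t=Kx_t$ and observe $y_t$.
> 3. If $t$ is an update time, try the levels $N_t^0,2N_t^0,4N_t^0,\dots$ in order, probing each one that has not been probed before. Stop at the first level $N_t$ that passes, and set $K\leftarrow\hat K_t:=K_{\hat\theta_{t,N_t}}$.

There are $O(\log^{3/2}T)$ updates in $T$ rounds. Trying a level requires one linear least-squares problem, one Riccati equation and one comparison of symmetric matrices.

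#### 3.1.2 Regret guarantee

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies the following for every $T\ge1$.*

*(a) Whether or not CI holds,*

$$\mathbb E[R_T]\le C\big(\Phi_T(\theta_\star)+\sqrt{\log(eT)}\big).$$

*(b) If CI holds at $\theta_\star$, then*

$$\mathbb E[R_T]\le\tfrac12\kappa_\star\log T+C(1+\kappa_\star)^{3/2}\log^{3/4}(eT).$$

**Proof sketch.** Appendix C contains the details. An exact identity between two Riccati solutions bounds the gain error by the model error in the seminorm $\mathcal G_{\hat\theta}$. The bound has no quadratic remainder, and it remains valid when the estimate is far from the truth. A passing level therefore certifies the gain even when the model is poorly known. This removes the need for a warm-up of length $\log T$.

The level needed to pass depends on earlier gain errors, because those errors affect $W_t$. The dependence is sublinear, which lets us close the recursion in every moment and obtain (a). Under CI the lowest level usually passes, and an expansion of (4) gives (b).

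**Dependence on identifiability.** Under CI, $\kappa_\star\le C/\sigma_{\min}^+(D_\star)^2$, where $\sigma_{\min}^+$ is the smallest nonzero singular value, and $\kappa_\star=0$ if $D_\star=0$. By (3), part (a) already removes one logarithm from the theorem of Vignola et al. (2026) at every system that it covers. The same run also has regret at most $C\sqrt T$, however small that singular value is.

**Comparison with local minimax guarantees.** On a ball of small radius $r$ around a known CI model, Liu (2026a, Proposition 1) obtains regret $O(1+\log(1+Tr^2)+Tr^4)$ for $R\succ0$. On that ball, Lemma 6 shows that $\mathcal H_\theta$ is at most a multiple of $\mathcal I_\theta+r^2I$, with a factor depending on the center. Theorem 3 thus gives $O(\log T+r\sqrt T)$ uniformly, without knowledge of the center. This is smaller when $r\gg T^{-1/6}$. On smaller balls, knowing the center can help.

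### 3.2 Regret Lower Bound

No growing lower bound holds at a single system, since a policy can guess its gain. We therefore average over a ball. For $0<r\le\rho$, let $\mu_r$ be the probability density on $\mathcal C$ proportional to $(r-\|\theta-\theta_\star\|)_+^2$, and put

$$\mathcal R_T(r)=\inf_\pi\int\mathbb E_\theta^\pi[R_T]\,\mathrm d\mu_r(\theta).$$

Under $\mathbb E_\theta^\pi$, regret is measured against the optimal cost of $\theta$. The policy may know $\theta_\star$, $r$ and $T$.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) For all $T\ge1$ and $0<r\le\rho$,*

$$\mathcal R_T(r)\ge c\int\Phi_T\,\mathrm d\mu_r-C\big(r^{-2}+\sqrt{\log(eT)}\big).$$

*(b) If CI holds at $\theta_\star$, then $\displaystyle\liminf_{r\to0}\liminf_{T\to\infty}\frac{\mathcal R_T(r)}{\log T}\ge\frac12\kappa_\star$.*

**Proof sketch.** At each time scale, we surround each system by an ellipsoid of systems that a low-regret policy cannot distinguish from it. A two-point argument forces a loss at the center or at a random point of the ellipsoid. The ellipsoids vary slowly with their centers, so these losses can be integrated with bounded overlap and summed over scales. Part (b) uses the van Trees inequality. Both proofs are in Appendix D.

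Theorems 3(a) and 4(a) show that Algorithm 1 satisfies

$$\int\mathbb E_\theta[R_T]\,\mathrm d\mu_r\le C\,\mathcal R_T(r)+C'\big(r^{-2}+\sqrt{\log(eT)}\big),$$

where $C'$ also depends only on $(n,m,b)$. This holds simultaneously for all such balls and all horizons. The term $r^{-2}$ is the order of the exploration needed to locate the ball, which the competing policy is given.

If CI holds near $\theta_\star$ and $\mathcal I_\theta$ has constant rank there, then $\kappa_\theta$ is continuous. Theorem 3(b) then shows that equality holds in Theorem 4(b).

## 4 Minimum Variance Control and Small Input Penalties

Suppose that the learner knows only the range of the input matrix. For $R=0$, CI then holds (Vignola et al., 2026, Corollary 6). For invertible $A_\star$ it fails under every $R\succ0$. The learning cost passes gradually between these cases.

**Corollary 5.** *Let Assumption 1 hold, let $B_\star$ have full column rank with $\|B_\star^\dagger\|\le b$, and let $\mathcal C=\{[A\ B]:\operatorname{range}(B)\subseteq\operatorname{range}(B_\star)\}$. Then, for all $T\ge1$,*

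$$\Phi_T(\theta_\star)\asymp\log(eT)+\|RK_\star\|\sqrt T,$$

*and the regret of Algorithm 1 is at most of this order. If $R=0$, equality holds in Theorem 4(b).*

The proof is in Appendix B.

**Cart–pole.** In the cart–pole example of Vignola et al. (2026), the pole length determines the input range. With penalty $R=\varepsilon\in[0,1]$, our algorithm has regret $O(\log T+\varepsilon\sqrt T)$, uniformly in $\varepsilon$. The logarithmic rate therefore persists for at least $\varepsilon^{-2}$ rounds.

## 5 Conclusion

The pair $(\mathcal H,\mathcal I)$ determines the finite-time regret of affine LQR up to constant factors and the additive terms in Theorems 3 and 4. CI is the case in which this regret is eventually at most logarithmic, and there we also attain the Fisher constant.

We have kept Gaussian noise and a known stabilizing gain. Unlike Vignola et al. (2026), we have not tracked the dependence of $C$ on $(n,m,b)$, and our bound on resets is not polynomial in these quantities. We also do not know whether the term $\sqrt{\log T}$ can be removed.

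## Appendix A. Technical Lemmas

Let $\mathcal B\subset\mathcal C$ be the open ball of radius $2\rho$ around $\theta_\star$. By Vignola et al. (2026, Lemma 9), we can choose $\rho\le1$ so that every $\theta\in\mathcal B$ is admissible, with $\|P_\theta\|,\|S_\theta^{-1}\|\le C$.

By (2), $L_\theta$ contracts the norm $\|\cdot\|_{P_\theta}$ by a factor $1-c$. Hence $\|L_\theta^j\|\le C(1-c)^j$ and $I\preceq\Sigma_\theta\preceq CI$. The same Lyapunov argument applies to $A_\star+B_\star K_0$. After shrinking $\rho$, the gain $K_0$ stabilizes all of $\mathcal B$, with average cost at most $C$.

### A.1 Riccati Sensitivity

The next lemma refines the sensitivity formulas of Liu (2026a) and Vignola et al. (2026), in which the residuals $Dh$ and $Mh$ already appear. We use the classical device of writing the difference of two Riccati solutions as a Stein equation.

**Lemma 6.** *Let $\theta$ and $\theta'=\theta+h$ be admissible. Unprimed quantities belong to $\theta$ and primed ones to $\theta'$. With $\delta P=P'-P$ and $\delta K=K'-K$,*

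$$\begin{aligned}
\delta P-L^\top\delta P\,L'&=(Dh)^\top P'L'+L^\top P\,Dh+(Mh)^\top\delta K,\\
-S'\delta K&=Mh+B'^\top P'\,Dh+B'^\top\delta P\,L.
\end{aligned}\tag{6}$$

*If $\theta,\theta'\in\mathcal B$, then $\mathcal G\asymp\mathcal H+\mathcal I$ and, for all $g\in\mathcal V$,*

$$\|\delta K\|\le C\|h\|_{\mathcal G},\qquad\|\delta K-\mathrm dK[h]\|\le C\|h\|\,\|h\|_{\mathcal G},\tag{7}$$

$$\|(D'-D)g\|+\|(M'-M)g\|\le C\|h\|_{\mathcal G}\|g\|,\tag{8}$$

$$\|\mathrm dK'[g]-\mathrm dK[g]\|\le C\big(\|h\|\,\|g\|_{\mathcal G}+\|h\|_{\mathcal G}\|g\|\big).\tag{9}$$

*If instead $\theta'=\theta_\star$ and $\|P\|+\|K\|\le N$ for some $N\ge1$, then $\|\delta K\|\le CN^3\|h\|_{\mathcal G}$.*

**Proof.** For any gain $G$, equation (2) gives $P=Q+G^\top RK+(A+BG)^\top PL$. Apply this to $\theta'$ with $G=K$, and its transpose to $\theta$ with $G=K'$:

$$P'=Q+K^\top RK'+(L+Dh)^\top P'L',\qquad
P=Q+K^\top RK'+L^\top P(L'-Dh-h_B\delta K).$$

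Subtraction gives the first identity. For the second, insert $L'=L+Dh+B'\delta K$ into $RK'+B'^\top P'L'=0$ and subtract $RK+B^\top PL=0$.

Solve the first identity by the series $\sum_j(L^\top)^j(\cdot)L'^j$, treating $\delta K$ on its right side as a coefficient. Substitution into the second gives $\delta K=\Psi_{\theta,\theta'}(Dh,Mh)$, where $\Psi_{\theta,\theta'}$ is linear. On $\mathcal B$ all coefficients are bounded, so

$$\|\delta P\|+\|\delta K\|+\|L'-L\|\le C\|h\|_{\mathcal G}\le C\|h\|.$$

This proves (8) and the first part of (7). It also shows that the coefficients, and hence $\Psi_{\theta,\theta'}$, are $C$-Lipschitz in $(\theta,\theta')$. Thus $\mathrm dK[g]=\Psi_{\theta,\theta}(Dg,Mg)$, which yields the second part of (7) and, with (8), the bound (9).

In $\Psi_{\theta,\theta}$ the coefficient $\delta K$ vanishes, so $\|S\,\mathrm dK[g]+Mg\|\le C\|Dg\|$. This gives $\mathcal G\asymp\mathcal H+\mathcal I$.

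For the last claim, $L^\top PL\preceq P$ and $P\succeq Q$ give $\|L^j\|\le C\sqrt N$ for all $j$, while $L'^j$ decays geometrically. The series gives $\|\delta P\|\le CN^2\|h\|_{\mathcal G}$, and the second identity finishes the proof. ∎

### A.2 Regret and Control Loss

In this subsection $t$ counts all rounds. Call $\|u_t-K_\theta x_t\|_{S_\theta}^2$ the *loss* of round $t$, and let $\Lambda_t(\theta)$ be the expected loss of the first $t$ rounds under $\theta$.

**Lemma 7.** *There is a constant $\gamma\in(0,1)$ such that, for any policy, $\theta\in\mathcal B$, $1\le j\le T$, $h\in\mathcal V$ and $0<\epsilon\le1$,*

$$(1-\gamma^j)\Lambda_{T-j}(\theta)-C\le\mathbb E_\theta[R_T]\le\Lambda_T(\theta),\tag{10}$$

$$\sum_{s\le t}\mathbb E_\theta\|hz_s\|^2\le(1+\epsilon)\,t\,\|h\|_{\mathcal I_\theta}^2+C\epsilon^{-1}\Lambda_t(\theta)\|h\|^2.\tag{11}$$

**Proof.** If $u_1,\dots,u_t$ are square integrable, completing the square gives the standard identity

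$$r_t:=\mathbb E_\theta[R_t]=\Lambda_t-\mathbb E_\theta\|x_{t+1}\|_P^2.$$

This proves the upper bound in (10), since $\Lambda_T<\infty$ implies square integrability.

For the lower bound, assume $r_T<\infty$. By $Q\succ0$ and the kernel condition, $u_1,\dots,u_{T-1}$ are square integrable. Choose $\gamma$ with $(1-\gamma)P\preceq Q$. For $t\le T$,

$$(1-\gamma)(\Lambda_{t-1}-r_{t-1})\le\mathbb E_\theta[c_t]=r_t-r_{t-1}+\operatorname{tr}P.$$

Hence $r_t\ge\gamma r_{t-1}+(1-\gamma)\Lambda_{t-1}-\operatorname{tr}P$. Unroll this from $r_0=0$ and keep the last $j$ terms involving $\Lambda$.

For (11), let $x_s^\circ$ be the optimally controlled trajectory with the same noise. Its covariance is at most $\Sigma$. By stability, $z_s-[I;K]x_s^\circ$ has total expected squared norm at most $C\Lambda_t$ over $s\le t$. Young's inequality concludes. ∎

### A.3 Moments, Resets and Probes

Write $\xi=O_*(a)$ if $\|\xi\|_{L^q}\le C_qa$ for every $q\ge1$, with $C_q$ depending only on $(q,n,m,b)$. By Hölder's inequality, such bounds multiply. We use three standard facts.

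**(F1)** If $\xi_i=O_*(1)$ uniformly in $i$, and weights $\omega_i\ge0$ satisfy $\sum_i\omega_i^{q_0}\le C$ for a fixed $q_0$, then $\sup_i\omega_i\|\xi_i\|=O_*(1)$. To see this, bound a high power of the supremum by the sum of the same powers.

**(F2)** For predictable vectors $g_s$, the Burkholder–Davis–Gundy inequality bounds the $L^q$ norm of $\max_{t\le T}\|\sum_{s\le t}w_sg_s^\top\|$ by $C_q$ times that of $(\sum_{s\le T}\|g_s\|^2)^{1/2}$.

**(F3)** Consider a Gaussian linear recursion with coefficients and decay bounded as above, started in the unit ball. Its Gram matrix over $t$ steps equals $t$ times its stationary covariance, up to $O_*(\sqrt t)$. Indeed, the entries are quadratic Gaussian polynomials with bias $O(1)$ and variance $O(t)$, and hypercontractivity applies.

**Lemma 8.** *Given the past, a reset from state $x$ ends almost surely and has expected loss at most $C(1+\|x\|^2)$. A probe of level $N$ from $x$ has expected loss at most $C(N+\|x\|^2)$. Moreover, $\zeta_N:=\sqrt N(\tilde\theta_N-\theta_\star)=O_*(1)$, where $\zeta_N=0$ if the level is never probed.*

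**Proof.** Let $f(x)=2\sum_{j\ge0}\|(A_\star+B_\star K_0)^jx\|^2$. Under $K_0$, the successor $x^+$ satisfies $\mathbb Ef(x^+)=f(x)-2\|x\|^2+c_1$ with $c_1\le C$. On $\{\|x\|^2\le1+c_1\}$, the probability that $\|x^+\|\le1$ is at least $c$. Therefore, for every $x$,

$$1+\|x\|^2\le f(x)-\mathbb Ef(x^+)+C\,\mathbb P(\|x^+\|\le1).$$

Sum over the rounds of the reset. The $f$ terms telescope, and the expected sum of the probabilities is at most one. This proves the first claim. The second follows because states have bounded moments during the $N$ noisy rounds.

Finally,

$$\tilde\theta_N-\theta_\star=\Big(\sum wz^\top-\theta_\star\Big)\Big(I+\sum zz^\top\Big)^{-1}.$$

The first factor is $O_*(\sqrt N)$ by (F2). The stationary covariance of $z$ is at least $cI$. If $\xi=O_*(\sqrt N)$ is the norm of the deviation in (F3), the second factor therefore has norm at most

$$C/N+C\mathbf 1\{\xi>cN\}\le C/N+C\xi^2/N^2=O_*(1/N).\qquad∎$$

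## Appendix B. The Learning Cost

All quantities here belong to $\theta_\star$. Choose an orthonormal eigenbasis of $\mathcal I_\star$, with eigenvalues $\lambda_i$, and let $\alpha_i$ be the diagonal entries of $\mathcal H_\star$ in this basis. With $\alpha_i/0=\infty$, put

$$\phi_t=\sum_{i=1}^p\min\{\sqrt{\alpha_it},\ \alpha_i/\lambda_i\}.$$

Then $\phi_t$ is nondecreasing and $\phi_t/t$ is nonincreasing. Under CI, $\alpha_i=0$ whenever $\lambda_i=0$, so $\phi_t\le\kappa_\star$.

**Lemma 9.** *We have $t\mathcal H_\star\preceq\phi_t(t\mathcal I_\star+\phi_tI)$ and $\sum_{j\ge0:\,2^j\le T}\phi_{2^j}\le C\Phi_T$.*

**Proof.** We may assume $\mathcal H_\star\ne0$. Checking the two cases of the minimum shows that $t\alpha_i/(t\lambda_i+\phi_t)$ is at most the $i$th summand of $\phi_t$. Thus $t\operatorname{tr}[\mathcal H_\star(t\mathcal I_\star+\phi_tI)^{-1}]\le\phi_t$, which implies the first claim.

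Fix $N>0$ and $i$. If $t\lambda_i>N$, then $\alpha_i/(t\lambda_i)\le2\alpha_i/(t\lambda_i+N)$. The other times $t\le T$ form an initial segment $t\le t_1$, on which

$$\sum_{t\le t_1}\sqrt{\alpha_i/t}\le2\sqrt{\alpha_it_1}\le N+\frac{\alpha_it_1}N\le N+2\sum_{t\le t_1}\frac{\alpha_i}{t\lambda_i+N}.$$

Summing over $i$ and optimizing over $N$ gives $\sum_{t\le T}\phi_t/t\le C\Phi_T$. Since $\phi_t/t$ is nonincreasing, the dyadic sum is at most twice this sum. ∎

**The example of Section 2.2.** Let $p=1$, $\mathcal H\asymp1$ and $\mathcal I=\lambda\in(0,1]$. Restricting the infimum to $N\ge1$ changes $\Phi_T\ge c$ by at most one. For such $N$, the objective has order $N+\lambda^{-1}\log(1+T\lambda/N)$. This is at least $\lambda^{-1}\log(1+\lambda\sqrt T)$, by the first term if $N\ge\sqrt T$ and by the second otherwise. The choice $N=\min\{\sqrt T,1/\lambda\}$ attains this order.

**Proof of Corollary 5.** Put $\varrho=\|RK\|$. Every $h\in\mathcal V$ has $h_B=BB^\dagger h_B$, so (2) gives $Mh=-(B^\dagger h_B)^\top RK$. By Lemma 6, $\mathcal H\preceq C(\mathcal I+\varrho^2I)$. The $t$th trace in Definition 2 is then at most $C(1/t+\varrho^2/N)$, which gives the upper bound.

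For the lower bound, use $\operatorname{tr}(\mathcal HV^{-1})\ge\|h\|_{\mathcal H}^2/\|h\|_V^2$. The direction $h=[-BK\ \ B]$ has $Dh=0$ and $\mathrm dK[h]=S^{-1}RK$. Every trace is therefore at least $c\varrho^2/N$, and $\Phi_T\ge c\varrho\sqrt T$. This suffices unless $\varrho$ is below a small constant.

In that case take $h=[B\Xi\ \ 0]$ with $\|\Xi\|=1$. Then $Mh=0$ and $L^\top P\,Dh=-(RK)^\top\Xi$. Linearizing (6) gives $\|S\,\mathrm dK[h]+B^\top PB\,\Xi\|\le C\varrho$, so $\|h\|_{\mathcal H}\ge c$. The $t$th trace is thus at least $c/(t+N)$. Since $\sum_{t\le T}(t+N)^{-1}\ge\log(T+1)-N$, we obtain $\Phi_T\ge c\log(eT)$.

If $R=0$, then near $\theta_\star$ the map $M_\theta$ vanishes and $D_\theta$ is onto. So CI holds there and $\mathcal I_\theta$ has constant rank $n^2$. ∎

## Appendix C. Proof of the Regret Upper Bound

Time now counts control rounds. Put $v_s=u_s-K_\star x_s$ and

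$$G_t=\sum_{s\le t}w_sx_s^\top X_t^{-1/2},\qquad
U_t=\sum_{s\le t}v_sx_s^\top X_t^{-1/2},\qquad
\chi_{t,N}=1+\|G_t\|+\|\zeta_N\|.$$

Then

$$Y_t=\theta_\star W_t+G_t,\qquad hW_t=D_\star h\,(X_t-I)X_t^{-1/2}+h_BU_t.\tag{12}$$

**Lemma 10.** *Fix an update time $t$ and a probed level $N$. Write $\Delta=\hat\theta_{t,N}-\theta_\star$, $V=V_{t,N}$, $V_\star=t\mathcal I_\star+NI$, $\chi=\chi_{t,N}$ and $\psi=1+\phi_t$. Then $\|\Delta\|_V\le\chi$, and the following hold.*

1. *If the level passes, its gain $\hat K$ satisfies $\sqrt t\,\|\hat K-K_\star\|\le C\sqrt N\chi^7$.*
2. *The level passes if $N\ge C(\chi^2+\sqrt t)$.*
3. *If $t\ge4$ and $X_t\succeq tI/2$, then $V_\star\preceq C(1+\|U_t\|^2/N)V$, and the level passes if $N\ge C(\chi^2+\psi+\sqrt\psi\,\|U_t\|)$.*

**Proof.** By (4), the pair $(\Delta W_t,\sqrt N\Delta)$ is an orthogonal projection of $(G_t,\zeta_N)$. So $\|\Delta\|_V\le\chi$, and in particular $\|\Delta\|\le\chi/\sqrt N$.

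(1) The test gives $t\|\Delta\|_{\mathcal G_{\hat\theta}}^2\le N\chi^2$. If $\|\Delta\|\le\rho$, apply (7) with base point $\hat\theta$. Otherwise $N\le\chi^2/\rho^2$, and the last claim of Lemma 6 applies with $N^3\le C\chi^6$.

(2) Here $\|\Delta\|\le\rho$, so $\hat\theta$ is admissible, $\|P_{\hat\theta}\|+\|K_{\hat\theta}\|\le C$ and $\mathcal G_{\hat\theta}\preceq CI$. Now use $V\succeq NI$.

(3) By (12), $\sqrt t\,\|D_\star h\|\le C(\|hW_t\|+\|h\|\,\|U_t\|)$. This proves $V_\star\preceq CaV$ with $a=1+\|U_t\|^2/N$. Since $N\ge\psi$, Lemmas 6 and 9 give $t\mathcal G_\star\preceq C\psi V_\star\preceq C\psi aV$. Again $\|\Delta\|\le\rho$, and (8) yields

$$t\mathcal G_{\hat\theta}\preceq2t\mathcal G_\star+Ct\|\Delta\|_{\mathcal G_\star}^2I\preceq C\psi a(1+\chi^2/N)V.$$

The assumed bound on $N$ makes the right side at most $NV$. ∎

By Lemma 8 and (F1), $\sup_N\|\zeta_N\|N^{-0.01}$ is finite almost surely. Lemma 10(2) therefore shows that every search over levels ends, so all control rounds take place. They occur at predictable times, and hence their noises $w_t$ are independent standard Gaussian vectors. Define

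$$x_{t+1}^\circ=L_\star x_t^\circ+w_t,\quad x_1^\circ=0,\qquad
G_t^\circ=\sum_{s\le t}w_sx_s^{\circ\top}(t\Sigma_\star)^{-1/2}.$$

Let $\mathcal T_j$ be the set of update times in $[2^j,2^{j+1})$.

**Lemma 11.** *There are random variables $Z,\tau=O_*(1)$ with the following properties.*

1. *At update times, $N_t\le Z\sqrt t$ and $\|\hat K_t-K_\star\|\le Zt^{-0.18}$.*
2. *For all $t$, $y_t=O_*(1)$ and $\|x_t\|+\|y_t\|\le Zt^{0.01}$.*
3. *For all $t$, $\|X_t-t\Sigma_\star\|\le Zt^{5/6}$. For $t\ge\tau$, we have $t\ge4$ and $tI/2\preceq X_t\preceq CtI$, and Step 1 does not reset.*
4. *$\Gamma_j:=\max_{t\in\mathcal T_j}\|G_t\|=O_*(1)$, and $\mathbf 1\{t\ge\tau\}(G_t-G_t^\circ)=O_*(t^{-1/6})$.*

**Proof.** Apply the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) to each row of $G_t$. With probability at least $1-n\delta$, for all $t$,

$$\|G_t\|^2\le n\big(\log\det X_t+2\log(1/\delta)\big).$$

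Step 1 ensures $\|x_s\|\le s$, so $\log\det X_t\le C\log(et)$. Together with (F1) and (F3), this provides $Z_0\ge1$ with $Z_0=O_*(1)$ such that, for all $t$ and $N$,

$$\|w_t\|,\|G_t\|\le Z_0t^{0.01},\qquad\|\zeta_N\|\le Z_0N^{0.01},\qquad
\Big\|\sum_{s\le t}x_s^\circ x_s^{\circ\top}-t\Sigma_\star\Big\|\le Z_0t^{0.51}.$$

From now on, $Z$ denotes a variable of the form $CZ_0^C$, which may grow from line to line.

Lemma 10(2) gives $N_t\le Z\sqrt t$. Hence $\chi_{t,N_t}\le Zt^{0.01}$, and Lemma 10(1) proves claim 1.

After round $Z$, the played closed loops therefore contract $\|\cdot\|_{P_\star}$ by a common factor $1-c$. Before that round, $\|x_s\|\le s\le Z$. Since interruptions end in the unit ball,

$$\|x_{t+1}\|+\|y_t\|\le Z+C\sum_{s\le t}(1-c)^{t-s}\|w_s\|.$$

This proves claim 2, and shows that Step 1 never resets after round $Z$.

The difference $x_s-x_s^\circ$ is the response of $L_\star$ to the inputs $B_\star v_s$ and the jumps $x_{s+1}-y_s$. We have $\|v_s\|\le Zs^{-0.17}$. Each level is probed once, so there are at most $Zt^{0.01}$ jumps up to time $t$, each of size at most $Zt^{0.01}$. Thus

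$$\sum_{s\le t}\|x_s-x_s^\circ\|^2\le Zt^{0.66}.\tag{13}$$

Cauchy–Schwarz gives claim 3, with $\tau$ of the form $CZ_0^C$.

For $t<\tau$ we have $\|G_t\|\le Z$. For $t\ge\tau$ we have $\|G_t\|\le Ct^{-1/2}\|\sum_{s\le t}w_sx_s^\top\|$. So (F2) and claim 3 give $\Gamma_j=O_*(1)$. Finally, write

$$G_t-G_t^\circ=\sum_{s\le t}w_s(x_s-x_s^\circ)^\top X_t^{-1/2}
+\sum_{s\le t}w_sx_s^{\circ\top}\big(X_t^{-1/2}-(t\Sigma_\star)^{-1/2}\big).$$

On $\{t\ge\tau\}$ both terms are $O_*(t^{-1/6})$, by (F2), (13) and claim 3. ∎

Put $\ell_j=\ell(2^j)$, $\psi_j=1+\phi_{2^j}$, and

$$a_j=\max_{t\in\mathcal T_j}\sqrt t\,\|\hat K_t-K_\star\|,\qquad\beta_j=\max_{t\in\mathcal T_j}\|U_t\|.$$

**Lemma 12.** *We have $a_j=O_*\big(\sqrt{\phi_{2^j}+1/\ell_j}\big)$. Moreover, there is $\hat N_j=O_*(\psi_j)$ such that each $t\in\mathcal T_j$ has $N_t=N_t^0$ or $N_t\le\hat N_j$.*

**Proof.** *Two pathwise bounds.* Gains computed in $\mathcal T_i$ are used only up to round $2^{i+2}$. If $2^{i+2}\ge\tau$, these rounds contribute at most $2^{-i/2}a_i\operatorname{tr}X_{2^{i+2}}\le C2^{i/2}a_i$ to $\sum_s\|v_s\|\|x_s\|$. Rounds before $\tau$ contribute at most $Z$. Hence

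$$\beta_j\le Z+C\sum_{i\le j}2^{(i-j)/2}a_i.\tag{14}$$

If $N_t\ne N_t^0$, then level $N_t/2$ failed. For $t\ge\tau$, apply Lemma 10(3) and absorb $\|\zeta_N\|^2\le Z_0^2N^{0.02}$ by Young's inequality. For $t<\tau$, use $N_t\le Z$. In both cases,

$$N_t\le\hat N_j:=Z+C\big(\Gamma_j^2+\psi_j+\sqrt{\psi_j}\,\beta_j\big).\tag{15}$$

*A first moment bound.* Let $\bar N_j=\ell_j+\psi_j$. By (F1),

$$\Omega_j:=\sup_N\,(1+\Gamma_j+\|\zeta_N\|)^7\min\{N/\bar N_j,\ \bar N_j/N\}^{1/4}=O_*(1),$$

where $N$ ranges over the powers of two. Lemma 10(1), the bound (15) and $N_t^0\le C\ell_j$ give

$$a_j\le C\Omega_j\sqrt{\bar N_j}\,\max_{t\in\mathcal T_j}\big(1+N_t/\bar N_j\big)^{3/4}
\le C\Omega_j\sqrt{\bar N_j}\,\Big(O_*(1)+\beta_j/\sqrt{\bar N_j}\Big)^{3/4}.$$

By Young's inequality, $a_j\le\delta\beta_j+\delta^{-3}O_*(\sqrt{\bar N_j})$ for every $\delta\in(0,1)$. With (14),

$$\|a_j\|_{L^q}\le C\delta\max_{i\le j}\|a_i\|_{L^q}+C_q\delta^{-3}\sqrt{\bar N_j}.$$

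These norms are finite by Lemma 11, and $\bar N_j$ is nondecreasing. Choosing $C\delta\le1/2$ therefore gives

$$a_j,\ \beta_j=O_*\big(\sqrt{\bar N_j}\big),\qquad\hat N_j=O_*(\bar N_j).\tag{16}$$

*Refinement.* If $\psi_j>\ell_j$, then $\phi_{2^j}\ge1$ or $\ell_j<2$. So $\bar N_j\le C(\phi_{2^j}+1/\ell_j)$, and (16) is the desired bound on $a_j$.

Suppose that $\psi_j\le\ell_j$. Then $\bar N_j/2\le N_t\le C\ell_j+\hat N_j$ for all $t\in\mathcal T_j$. The definition of $\Omega_j$ gives $\chi_j:=\max_{t\in\mathcal T_j}\chi_{t,N_t}=O_*(1)$. Let

$$\mathcal A_j=\{\tau\le2^j,\ \chi_j\le\rho\sqrt{\ell_j}\}.$$

Its complement has indicator at most $\tau2^{-j}+\chi_j^2/(\rho^2\ell_j)=O_*(1/\ell_j)$. By (16), $a_j\mathbf 1_{\mathcal A_j^c}=O_*(\ell_j^{-1/2})$.

On $\mathcal A_j$, Lemma 10 at the selected level gives

$$\|\Delta\|\le\chi_j/\sqrt{\ell_j}\le\rho,\qquad
\|\Delta\|_{V_\star}\le C\big(1+\beta_j/\sqrt{\ell_j}\big)\chi_j=O_*(1).\tag{17}$$

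As $\phi_t\le2\ell_j\le2N_t$, Lemma 9 gives $t\mathcal H_\star\preceq2\phi_tV_\star$, and so $t\mathcal G_\star\preceq C\psi_jV_\star$. By (7), on $\mathcal A_j$ and for the maximum over $t\in\mathcal T_j$,

$$\sqrt t\,\|\mathrm dK_\star[\Delta]\|=O_*\big(\sqrt{\phi_{2^j}}\big),\qquad
\sqrt t\,\|\hat K_t-K_\star-\mathrm dK_\star[\Delta]\|=O_*\big(\sqrt{\psi_j/\ell_j}\big).\tag{18}$$

This proves the bound on $a_j$ for all $j$. Inserting it into (14) gives $\beta_j=O_*(\sqrt{\psi_j})$, and then (15) gives $\hat N_j=O_*(\psi_j)$. ∎

**Lemma 13.** *The expected loss of all interruptions before control round $T$ is at most*

$$C\ell(T)+C\Big(\sum_{2^j\le T}\phi_{2^j}^2\Big)^{1/2}.$$

**Proof.** Each interruption begins at a stopping time, so Lemma 8 applies conditionally. The resets of Step 1 occur before $\tau$, from states of norm at most $Z$. They contribute at most $C$.

Let $N_{\max}$ be the largest level probed. By Lemma 12,

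$$\mathbb EN_{\max}\le2\ell(T)+\Big(\sum_{2^j\le T}\mathbb E\hat N_j^2\Big)^{1/2}
\le C\ell(T)+C\Big(\sum_{2^j\le T}\phi_{2^j}^2\Big)^{1/2}.$$

A probe starts in the unit ball or at $y_t$ for an update time $t\le T$. There are at most $C\ell(T)^3$ such times. The maximum $\bar y$ of $\|y_t\|$ over them therefore satisfies $\mathbb E\bar y^4\le(\sum_t\mathbb E\|y_t\|^{12})^{1/3}\le C\ell(T)$. The probes contribute at most

$$C\,\mathbb E\big[N_{\max}+(1+\log_2N_{\max})\bar y^2\big]\le C\,\mathbb E\big[N_{\max}+\bar y^4\big].\qquad∎$$

**Proof of Theorem 3(a).** The first $T$ actual rounds end no later than control round $T$. By (10), it suffices to bound the expected loss through that round. Round 1 has no loss. The rounds that use gains from $\mathcal T_j$ have expected loss at most

$$C\,\mathbb E\big[2^{-j}a_j^2\operatorname{tr}X_{2^{j+2}}\big]\le C(\phi_{2^j}+1/\ell_j).$$

Sum over $2^j\le T$, use Lemma 9 and $\sum_{2^j\le T}1/\ell_j\le C\ell(T)$, and add Lemma 13. ∎

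**Proof of Theorem 3(b).** Write $\kappa=\kappa_\star$, $\bar\psi=1+\kappa\ge\psi_j$ and $\epsilon_j=\sqrt{\bar\psi/\ell_j}$. Fix $t\in\mathcal T_j$ and put

$$N=N_t^0,\qquad V_\star=t\mathcal I_\star+NI,\qquad
e_t=\sqrt{2t}\,\|S_\star^{1/2}(\hat K_t-K_\star)\Sigma_\star^{1/2}\|,\qquad
\vartheta_t^2=tN\operatorname{tr}(\mathcal H_\star V_\star^{-2}).$$

CI gives $\vartheta_t^2\le t\operatorname{tr}(\mathcal H_\star V_\star^{-1})\le\kappa$, and Lemma 12 gives $e_t=O_*(\sqrt{\bar\psi})$. We claim that

$$\mathbb Ee_t^2\le\kappa+C\bar\psi\epsilon_j+C\sqrt{\bar\psi}\,\vartheta_t.\tag{19}$$

This is immediate if $\epsilon_j>1$, so assume $\epsilon_j\le1$. Then $\psi_j\le\ell_j$. Let $\mathcal A=\mathcal A_j\cap\{N_t=N\}$. Since $\mathbf 1\{N_t\ne N\}\le\hat N_j/\ell_j$, we have $e_t\mathbf 1_{\mathcal A^c}=O_*(\sqrt{\bar\psi}\,\epsilon_j)$.

*Expansion on $\mathcal A$.* Define $Fh=\sqrt t\,D_\star h\,\Sigma_\star^{1/2}$ and $\bar Fh=hW_t$, so that $F^*F=t\mathcal I_\star$. By (12) and Lemma 11(3),

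$$\|(\bar F-F)h\|\le\big(Zt^{-1/6}+\beta_j/\sqrt N\big)\|h\|_{V_\star}=O_*(\epsilon_j)\|h\|_{V_\star}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The normal equation of (4) is $(\bar F^*\bar F+NI)\Delta=\bar F^*G_t+\sqrt N\,\Pi\zeta_N$. Equivalently,

$$V_\star\Delta=F^*G_t^\circ+\sqrt N\,\Pi\zeta_N+\xi,$$

$$\xi=F^*(G_t-G_t^\circ)+(\bar F-F)^*(G_t-\bar F\Delta)-F^*(\bar F-F)\Delta.$$

Lemma 11(4), the bound $\|\bar F\Delta\|\le\chi_j$ and (17) give $\|\xi\|_{V_\star^{-1}}=O_*(\epsilon_j)$. Apply $\sqrt t\,\mathcal H_\star^{1/2}V_\star^{-1}$ to the equation and use (18). On $\mathcal A$ this yields

$$e_t\le\sqrt t\,\|\mathcal H_\star^{1/2}V_\star^{-1}F^*G_t^\circ\|+\vartheta_t\|\zeta_N\|+O_*\big(\sqrt{\bar\psi}\,\epsilon_j\big).$$

The matrix $G_t^\circ$ is centered, with covariance at most the identity. The first term thus has second moment at most $t\operatorname{tr}(\mathcal H_\star V_\star^{-1}F^*FV_\star^{-1})\le\kappa$. Taking $L^2$ norms and squaring proves (19).

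*Summation.* Since $t^+-t\ge t/\ell(t)$, Lemma 11(3) gives

$$X_{t^+}-X_t\preceq(t^+-t)(1+Zt^{-1/7})\Sigma_\star.$$

By (19) and $t^{-1/7}\le C\epsilon_j$, the expected loss of the rounds $t<s\le t^+$ is at most

$$\frac{t^+-t}{2t}\Big(\kappa+C\bar\psi\epsilon_j+C\sqrt{\bar\psi}\,\vartheta_t\Big).$$

Within $\mathcal T_j$, the ratios $(t^+-t)/t$ are at most $2/\ell_j$ and sum to at most $3$. The inequality $x\le\log(1+x)+x^2/2$ then bounds their sum over all update times $t<T$ by $\log T+C\ell(T)$. Also, $\sum_{2^j\le T}\epsilon_j\le C\sqrt{\bar\psi}\log^{3/4}(eT)$.

For the last term, the basis of Appendix B gives

$$\vartheta_t^2=\sum_{\lambda_i>0}\frac{\alpha_i}{\lambda_i}\,\frac{t\lambda_i/N}{(1+t\lambda_i/N)^2}.$$

Here $t/N\asymp2^j/\ell_j$, which grows by a factor of at least $3/2$ from each $j$ to the next. Summing two geometric series for each $i$ gives

$$\sum_j\max_{t\in\mathcal T_j}\vartheta_t\le C\sum_{\lambda_i>0}\sqrt{\alpha_i/\lambda_i}\le C\sqrt\kappa.$$

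Finally, interruptions cost at most $C\bar\psi\ell(T)$ by Lemma 13. Adding these bounds proves (b). ∎

## Appendix D. Proof of the Regret Lower Bound

Time again counts all rounds. Liu (2026b) obtains a logarithmic lower bound by integrating two-point bounds along a segment. We integrate them over ellipsoids that form a slowly varying metric in the sense of Hörmander (1983, Section 1.4). Put $\mathcal L_t=\Lambda_{2t}-\Lambda_t$, understood as the expected loss of the rounds $t<s\le2t$.

**Lemma 14.** *Let $\theta,\theta'=\theta+h\in\mathcal B$ and $t\ge16$. If $\sum_{s\le2t}\mathbb E_\theta\|hz_s\|^2\le2$, then*

$$\mathcal L_t(\theta)+\mathcal L_t(\theta')\ge ct\|K_{\theta'}-K_\theta\|^2.$$

**Proof.** By the Gaussian chain rule, the laws of the first $2t$ states and inputs have Kullback–Leibler divergence at most one. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $\mathbb P_\theta(\mathcal A)+\mathbb P_{\theta'}(\mathcal A^c)\ge1/(2e)$ for every event $\mathcal A$ that they determine.

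Let $\varsigma$ be the largest singular value of $K_{\theta'}-K_\theta$, with unit right singular vector $a$. All sums below run over $t<s\le2t$. Given the past, $a^\top x_s$ is Gaussian with variance one, so $\exp(-\frac32(a^\top x_s)^2)$ has conditional mean at most $1/2$. By Markov's inequality, $\sum(a^\top x_s)^2\ge t/4$ except with probability $e^{-t/4}$. On that event,

$$\sum\|u_s-K_\theta x_s\|^2+\sum\|u_s-K_{\theta'}x_s\|^2\ge\varsigma^2t/8.$$

Let $\mathcal A$ be the event that the first sum is at least $\varsigma^2t/16$. The expectation of the first sum under $\theta$ and that of the second under $\theta'$ then add up to at least $(\varsigma^2t/16)(1/(2e)-e^{-4})$. ∎

Fix $T$ and $r$, and write $\mu=\mu_r$. For $\|\theta-\theta_\star\|<r$, put

$$\nu_0(\theta)=\ell(T)+(r-\|\theta-\theta_\star\|)^{-2}.$$

Then $\int\nu_0\,\mathrm d\mu\le\ell(T)+Cr^{-2}$. For $t\ge1$, let $\nu_t(\theta)$ be the unique positive solution of

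$$\nu=\nu_0(\theta)+\sum_{s\le t}\operatorname{tr}\big[\mathcal H_\theta(s\mathcal I_\theta+\nu I)^{-1}\big].\tag{20}$$

Define $V_t(\theta)=t\mathcal I_\theta+\nu_t(\theta)I$ and $d_t(\theta)=t\operatorname{tr}[\mathcal H_\theta V_t(\theta)^{-1}]$. The summands in (20) are nonnegative and nonincreasing in $s$ and $\nu$. Hence $\nu_t$ is nondecreasing in $t$, and

$$\Phi_t\le2\nu_t,\qquad\nu_{2t}-\nu_t\le d_t\le\nu_t.\tag{21}$$

For a sufficiently small constant $\delta\le1/2$, let $\mathcal E_t(\theta)=\{\theta+h:\|h\|_{V_t(\theta)}\le\delta\}$.

**Lemma 15.** *If $t\le T$ and $\theta'\in\mathcal E_t(\theta)$, then $\mu(\theta')\asymp\mu(\theta)$ and $V_t(\theta')\asymp V_t(\theta)$. Consequently, if $\theta\sim\mu$ and $\theta'$ is uniform on $\mathcal E_t(\theta)$, then the density of $\theta'$ is at most $C\mu$.*

**Proof.** Write $\nu=\nu_t(\theta)$ and $h=\theta'-\theta$. We have $\|h\|\le\delta/\sqrt\nu$, which is at most half the distance from $\theta$ to the boundary of the ball. So $\mu(\theta')\asymp\mu(\theta)$ and $\nu_0(\theta')\asymp\nu_0(\theta)$.

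Since $t\mathcal H\preceq d_tV_t\preceq\nu V_t$ and $\nu\ge1$, Lemma 6 gives $\|h\|_{\mathcal G}^2\le C\delta^2\nu/t$. By (8), $s\mathcal I'+\nu I\asymp s\mathcal I+\nu I$ for all $s\le t$. Therefore

$$\mathcal W':=\sum_{s\le t}(s\mathcal I'+\nu I)^{-1}\ \asymp\ \mathcal W:=\sum_{s\le t}(s\mathcal I+\nu I)^{-1}.$$

With $\mathcal Z=\nu^{-1}(\mathcal H+\mathcal I)+(\nu/t)I$, the bound (9) gives

$$\mathcal H'\preceq C\mathcal H+C\delta^2\mathcal Z,\qquad\mathcal H\preceq C\mathcal H'+C\delta^2\mathcal Z.$$

These constants do not depend on $\delta$. Since $\nu\ge\ell(T)$, we also have

$$\operatorname{tr}(\mathcal Z\mathcal W)\le1+p\,\ell(T)^2/\nu+p\le C\nu.$$

For small $\delta$, it follows that

$$\nu_0(\theta')+\operatorname{tr}(\mathcal H'\mathcal W')\asymp\nu_0(\theta)+\operatorname{tr}(\mathcal H\mathcal W)=\nu.$$

The fixed point of a nonincreasing function lies between any argument and the value at that argument. Applied to (20) at $\theta'$, this gives $\nu_t(\theta')\asymp\nu$, and hence $V_t(\theta')\asymp V_t(\theta)$.

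For the last claim, fix $\theta'$. Every $\theta$ with $\theta'\in\mathcal E_t(\theta)$ lies in a constant dilation of $\mathcal E_t(\theta')$. It also satisfies $\operatorname{vol}\mathcal E_t(\theta)\asymp\operatorname{vol}\mathcal E_t(\theta')$ and $\mu(\theta)\asymp\mu(\theta')$. Integrating $\mu(\theta)/\operatorname{vol}\mathcal E_t(\theta)$ over these $\theta$ gives at most $C\mu(\theta')$. ∎

**Proof of Theorem 4(a).** For $T\le32$, the claim follows from $\Phi_T\le C$ and $\mathbb E_\theta[R_T]\ge-C$. Otherwise let $T'$ be the largest power of two strictly below $T$. By (10), we may assume that $\int\Lambda_{T'}\,\mathrm d\mu<\infty$.

*One time scale.* Fix a power of two $t$ with $16\le t<T'$, and suppose that $\Lambda_{2t}(\theta)\le\nu_t(\theta)$. For $\theta'=\theta+h\in\mathcal E_t(\theta)$, the bound (11) gives $\sum_{s\le2t}\mathbb E_\theta\|hz_s\|^2\le C\delta^2\le2$. By Lemma 14 and (7),

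$$\mathcal L_t(\theta)+\mathcal L_t(\theta')
\ge ct\|h\|_{\mathcal H_\theta}^2-Ct\|h\|^2\|h\|_{\mathcal H_\theta+\mathcal I_\theta}^2
\ge\tfrac c2\,t\|h\|_{\mathcal H_\theta}^2-C/\ell(T).$$

The second step uses $\|h\|^2\le\delta^2/\ell(T)$ and $t\|h\|_{\mathcal I_\theta}^2\le\delta^2$, with $\delta$ small.

The average of $t\|h\|_{\mathcal H_\theta}^2$ over the ellipsoid is $\delta^2d_t(\theta)/(p+2)$. Integrating over $\theta$ and using Lemma 15 and (21), we obtain

$$\int\mathcal L_t\,\mathrm d\mu\ge c\int\mathbf 1\{\Lambda_{2t}\le\nu_t\}(\nu_{2t}-\nu_t)\,\mathrm d\mu-C/\ell(T).\tag{22}$$

*Summation over scales.* For every $\theta$,

$$\sum_t\mathbf 1\{\Lambda_{2t}\le\nu_t\}(\nu_{2t}-\nu_t)\ge\nu_{T'}-\nu_{16}-2\Lambda_{T'}.$$

Indeed, the sum telescopes if every indicator equals one. Otherwise it telescopes after the last $t$ with a zero indicator, and at that $t$ we have $\nu_{2t}\le2\nu_t<2\Lambda_{T'}$.

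There are at most $C\ell(T)^2$ scales. Also $\nu_{16}\le\nu_0+C$, and $\Phi_T\le4\nu_{T'}$ by (21). Summing (22) and moving the term $\Lambda_{T'}$ to the left gives

$$\int\Lambda_{T'}\,\mathrm d\mu\ge c\int\Phi_T\,\mathrm d\mu-C\big(r^{-2}+\ell(T)\big).$$

Apply (10) with $j=1$. ∎

**Proof of Theorem 4(b).** Fix $\epsilon\in(0,1/2)$, take $r$ small depending on $\epsilon$, and then take $T$ large. We need only consider policies with averaged regret at most $(1+\kappa_\star)\log T$. By (10), they satisfy $\int\Lambda_{T-1}\,\mathrm d\mu=O(\log T)$.

*From loss to estimation.* Consider the rounds $t<s\le t'=t+k$, where $k=\lceil\epsilon t\rceil$, $t\ge\log^2T$ and $t'\le T/2$. Put $|K|=\|S_\star^{1/2}K\Sigma_\star^{1/2}\|$. Regress $u_s$ on $x_s$ over these rounds. Let $\hat K$ be the $|\cdot|$-projection of the result onto the convex hull of $\{K_\theta:\|\theta-\theta_\star\|\le r\}$, so that $|\hat K-K_\theta|\le Cr$. We claim that, except with $\mathbb P_\theta$-probability $C_\epsilon k^{-2}$,

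$$\sum_{t<s\le t'}\|u_s-K_\theta x_s\|_{S_\theta}^2\ge(1-\epsilon)^3k\,|\hat K-K_\theta|^2.\tag{23}$$

Write the $n\times k$ matrix of states as $\mathsf X=\mathsf X^0+\mathsf X^w+\mathsf X^v$. The three terms are the responses of $L_\theta$ to $x_{t+1}$, to the later noise, and to the later deviations $B_\theta(u_s-K_\theta x_s)$.

By Cayley–Hamilton, the rows of $\mathsf X^0$ lie in a deterministic subspace of dimension at most $n$. Let $\Pi$ project onto its orthogonal complement. The matrix $\mathsf X^w(I-\Pi)$ is a centered Gaussian element of a space of dimension at most $n^2$, and its covariance is bounded by stability. It is therefore $O_*(1)$, and (F3) gives

$$\mathsf X^w\Pi\mathsf X^{w\top}=k\Sigma_\theta+O_*(\sqrt k).$$

So, except with the stated probability, $\|a^\top\mathsf X^w\Pi\|\ge(1-\epsilon/2)\sqrt k\,\|a\|_{\Sigma_\star}$ for all $a$.

Moreover, $\|\mathsf X^v\|^2$ is at most $C$ times the left side of (23). If that side is at most $c\epsilon^2k$, then $\mathsf X\mathsf X^\top\succeq\mathsf X\Pi\mathsf X^\top\succeq(1-\epsilon)^2k\Sigma_\star$. In this case (23) follows from orthogonality of the regression residuals and $S_\theta\succeq(1-\epsilon)S_\star$. Otherwise (23) follows from $|\hat K-K_\theta|\le Cr$, because $r$ is small.

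*The van Trees bound.* The multivariate van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for estimating a differentiable function is at least $\operatorname{tr}(J\mathcal F^{-1}J^*)$. Here $J$ is the prior mean of the function's differential, and $\mathcal F$ is the averaged Fisher information of the data plus that of the prior. We apply it to $S_\star^{1/2}K_\theta\Sigma_\star^{1/2}$, for which $J^*J\to\mathcal H_\star/2$ as $r\to0$.

The prior is Lipschitz, vanishes on the boundary of the ball, and has finite information. The likelihood is smooth in $\theta$. Its score in direction $h$ is the centered martingale $\sum_{s<t'}w_s^\top hz_s$, whose variance is bounded by (11). As $t\ge\log^2T$, for small $r$ and large $T$ we get

$$\mathcal F\preceq(1+\epsilon)t'(\mathcal I_\star+\epsilon I).$$

With (23), this yields

$$\int(\Lambda_{t'}-\Lambda_t)\,\mathrm d\mu\ge\frac{(1-\epsilon)^3}{1+\epsilon}\,\frac k{t'}\operatorname{tr}\big[J^*J(\mathcal I_\star+\epsilon I)^{-1}\big]-\frac{C_\epsilon}k.$$

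Sum over consecutive intervals from $\lceil\log^2T\rceil$ to $T/2$. Since $k/t'\ge(1+2\epsilon)^{-1}\log(t'/t)$, the factors $k/t'$ sum to at least $(1+2\epsilon)^{-1}(1-o(1))\log T$. The errors $C_\epsilon/k$ have a bounded sum.

Apply (10) with $j=\lceil T/2\rceil$, and let $T\to\infty$, $r\to0$ and $\epsilon\to0$, in this order. Under CI, $\operatorname{tr}[\mathcal H_\star(\mathcal I_\star+\epsilon I)^{-1}]\to\kappa_\star$, which proves (b). ∎
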